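# Unavoidable Uplift in Risk-Sensitive Security-Constrained Economic Dispatch: Tight Bounds from Emergency Line Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small lost opportunity cost (LOC) payments can be made in the risk-sensitive security-constrained economic dispatch of Madavan, Dahlin, Bose and Tong, a DC model with linear offers and line outages. Let $\kappa>1$ bound the ratio of drastic-action to short-term emergency line ratings, and let $\Delta$ be the energy and reserve cost added by security. Some nodal price always leaves the system operator nonnegative total revenue with LOC payments of at most $\kappa\Delta$, and no nodal pricing rule guarantees a smaller factor. More generally, suppose the operator must fund a fraction $\rho<1$ of every preventively secure portfolio of transmission rights and may run a deficit of $\beta\Delta$, with $0\le\beta\le1$. The exact worst-case factor is then $1+(1-\beta)(\kappa-1)/(1-\rho)$. The lower bound holds on three buses, at every risk level, and even if the operator may choose a dispatch costing any fixed multiple of the optimum. With full funding and no deficit, no finite factor exists. We also prove that LOC payments under security-constrained marginal prices consume at most a fraction $1-1/\kappa$ of the merchandising surplus, and that this fraction is best possible.

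## I. Introduction

Corrective security lets a system operator (SO) load a line up to a *drastic-action* (DA) rating just after an outage, provided that redispatch soon returns the flow to a lower *short-term emergency* (SE) rating. The generators that stand ready to redispatch may be held away from their most profitable outputs. They are then owed *lost opportunity cost* (LOC) payments, or uplift. These payments come from the same merchandising surplus that funds financial transmission rights (FTRs).

Madavan, Dahlin, Bose and Tong [1] study this settlement for a risk-sensitive security-constrained economic dispatch (R-SCED). They show that a price built from the nominal constraints alone (N-LMP) can leave the SO in deficit, while the full marginal price (S-LMP) always collects enough to pay the LOC. In their experiment the LOC under S-LMP is zero, which they note they cannot guarantee in general. This leaves open how large these payments can be, and how far another price could reduce them without causing a deficit.

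Earlier work addresses neighboring questions. Hogan [2] proved that marginal prices fund simultaneously feasible FTRs. Revenue and cost recovery results for joint energy and reserve markets appear in [3], [4], and the tension between corrective dispatch and FTR funding is discussed in [5]. Guo, Chen and Tong [6] show that uniform prices cannot always eliminate LOC in rolling-window dispatch, although a price adder can eliminate make-whole payments [7]. In nonconvex markets, the prices of a relaxation keep uplift below the relaxation gap [8], [9], an argument that we reuse. That argument does not ensure that the uplift can be paid for. The tradeoff between generator uplift and FTR underfunding is posed as a multi-objective problem in [10], and related tradeoffs are studied in [11]. We know of no earlier tight worst-case bound over all revenue adequate prices for corrective dispatch.

Our contributions are the following. Throughout, $\kappa$ bounds the ratio of DA to SE ratings and $\Delta$ is the procurement cost added by security.

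- We prove a lower bound on the LOC of *every* nodal price, in terms of the deficit it leaves and the FTRs it funds. It holds on a three-bus network under all single-line outages, and it survives changes to the dispatch that raise the objective by any fixed factor.
- We match the bound with an explicit price. When the only requirement is nonnegative total revenue, as in [1], the optimal guarantee is $\kappa\Delta$.
- We sharpen the guarantee of [1]. The LOC under S-LMP is at most a fraction $1-1/\kappa$ of the merchandising surplus, which is $5/17$ for the ratings of the 24-bus study in [1]. The fraction is sharp, and this LOC can be an arbitrarily large multiple of $\Delta$.
- We show that the same constants are tight on any fixed network with uniform rating factors where some point-to-point transfer is limited by a DA rating. This result concerns the optimal dispatch and uses loads and offers of our choosing, with two generators at one bus. The IEEE 24-bus network qualifies.

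As in [1], we treat offers as true costs and do not model unit commitment. Our bounds describe the worst case and make no claim about typical operating conditions.

Section II reviews economic dispatch, and Section III formulates the pricing problem. Section IV gives the upper bounds and Section V the lower bounds. Section VI presents examples. Proofs are in the Appendix, and Table I lists the main notation.

**Table I. Major symbols**

| Symbol | Meaning |
|---|---|
| $g,\ x$ | Nominal dispatch and net injections |
| $R$ | Cost of procured reserves |
| $\kappa$ | Bound on the ratio of DA to SE ratings |
| $\Delta$ | Cost of security |
| $\mathrm{MS},\ \mathrm{TR}$ | Merchandising surplus and total revenue |
| $\rho$ | FTR funding level |
| $Z_\rho$ | Deficit after LOC and FTR payments |
| $\beta$ | Permitted deficit, as a fraction of $\Delta$ |

## II. Preliminaries

Consider a connected $n$-bus DC network with demand $d$, directed shift-factor matrix $H$ and line limits $f>0$. Generators have linear costs $c$ and outputs in a bounded box $\mathcal G=[\underline g,\overline g]$. The net injection is $x(g):=Mg-d$, where $M$ assigns generators to buses. The formulation in [1] has $M=I$. Economic dispatch (ED) solves

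$$J^{\rm ED}:=\min\{c^\top g:\ g\in\mathcal G,\ \mathbf 1^\top x(g)=0,\ Hx(g)\le f\}.$$

Optimal multipliers $(\lambda^{\rm ED},\mu^{\rm ED})$ give the locational marginal price (LMP) $\pi^{\rm ED}:=\lambda^{\rm ED}\mathbf 1-H^\top\mu^{\rm ED}$ and the congestion rent $T_0:=f^\top\mu^{\rm ED}\ge0$. For any price $\pi\in\mathbb R^n$, define

$$q(\pi):=\min_{g'\in\mathcal G}\ \{c^\top g'-\pi^\top x(g')\}.$$

Strong duality and $\mu^{\rm ED}\ge 0$ give the standard facts

$$q(\pi^{\rm ED})=J^{\rm ED}+T_0,\qquad -y^\top\pi^{\rm ED}\le T_0\ \text{ whenever }\mathbf 1^\top y=0,\ Hy\le f. \tag{1}$$

## III. Formulating the Minimum-Uplift Pricing Problem

Line outage $k\in[K]$ has probability $p_k>0$, leaves the network connected, and has shift factors $H_k$. Its ratings are positive and satisfy $f_k^{\rm DA}\le\kappa f_k^{\rm SE}$ for a constant $\kappa\ge1$. We say the ratings have *uniform factors* if $f_k^{\rm DA}=\sigma^{\rm DA}f$ and $f_k^{\rm SE}=\sigma^{\rm SE}f$, and we then take $\kappa=\sigma^{\rm DA}/\sigma^{\rm SE}$.

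Reserves cost $R:=\underline c_r^\top\underline r+\overline c_r^\top\overline r$, with nonnegative offers. The load shed cost $\mathcal C$ equals $v^\top\delta d_k$ in outage $k$, where $v\ge0$ is the value of lost load, and is zero if no outage occurs. For $\alpha\in[0,1)$, its conditional value at risk is

$$\mathrm{CVaR}_\alpha[\mathcal C]=\min_z\Big\{z+\tfrac1{1-\alpha}\mathbb E[\mathcal C-z]^+\Big\}\ \ge\ \mathbb E[\mathcal C].$$

The expectation includes the no-outage outcome, which amounts to adding $z\ge0$ to the linear program in [1]. With $x=x(g)$ and $\delta x_k=M\delta g_k+\delta d_k$, the R-SCED problem is

$$
\begin{aligned}
J^\star:=\min\ \ & c^\top g+R+\mathrm{CVaR}_\alpha[\mathcal C]\\
\text{s.t. }\ &\mathbf 1^\top x=0,\quad Hx\le f,\quad H_kx\le f_k^{\rm DA},\\
&\mathbf 1^\top\delta x_k=0,\quad H_k(x+\delta x_k)\le f_k^{\rm SE},\\
&g,\ g+\delta g_k\in\mathcal G,\quad -\underline r\le\delta g_k\le\overline r,\\
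&\underline r,\overline r\ge0,\quad 0\le\delta d_k\le d^{\max},\qquad k\in[K].
\end{aligned}\tag{2}
$$

We assume that (2) is feasible and mark a fixed primal-dual optimal solution with $\star$. The multipliers of the first two rows of constraints are $\lambda,\mu,\mu_k^{\rm DA}$ and $\lambda_k,\mu_k^{\rm SE}$. The *cost of security* is

$$\Delta:=c^\top g^\star+R^\star-J^{\rm ED}\ \ge 0.$$

It is an additive analogue of the price of security in [12].

Let $\mathcal X^{\rm DA}$ be the set of injections satisfying the first row of constraints in (2). The *preventively secure* injections, which need no recourse, form the polytope $\mathcal X:=\{y\in\mathcal X^{\rm DA}:H_ky\le f_k^{\rm SE}\ \forall k\}$. The rating assumption gives

$$x\in\mathcal X^{\rm DA}\ \Longrightarrow\ x/\kappa\in\mathcal X. \tag{3}$$

### A. Settlements

Loads and generators at a bus face the same price, and reserves are paid $R$. At an optimum, the reserve payment in [1] equals $R^\star$ by stationarity and complementary slackness. For a feasible point of (2) and any price $\pi$, the merchandising surplus, total LOC and total revenue are

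$$
\begin{aligned}
\mathrm{MS}[\pi]&:=-\pi^\top x-R,\\
\mathrm{LOC}[\pi]&:=\max_{g'\in\mathcal G}\ (M^\top\pi-c)^\top(g'-g),\\
\mathrm{TR}[\pi]&:=\mathrm{MS}[\pi]-\mathrm{LOC}[\pi]=q(\pi)-c^\top g-R.
\end{aligned}\tag{4}
$$

They are evaluated at the optimal solution unless stated otherwise.

An FTR portfolio with injections $y$ receives $-\pi^\top y$. Following the treatment of uniform derates in [13], we allow portfolios in $\rho\mathcal X$. The largest resulting deficit is

$$Z_\rho[\pi]:=\rho\max_{y\in\mathcal X}(-\pi^\top y)-\mathrm{TR}[\pi].$$

Both $\mathrm{LOC}$ and $Z_\rho$ are convex in $\pi$.

**Definition 1.** For $\rho,\beta\in[0,1]$, a price $\pi$ is *$(\rho,\beta)$-adequate* if $Z_\rho[\pi]\le\beta\Delta$.

The nonnegative total revenue sought in [1] is $(0,0)$-adequacy. Our problem is to find the least LOC that a $(\rho,\beta)$-adequate price can guarantee.

### B. Relation to existing settlements

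Some designs place opportunity costs inside the reserve price [3], [4]. This does not evade our lower bounds. Suppose that every generator must do at least as well as it could by selling only energy at $\pi$. Payments other than for energy must then total at least $R+\mathrm{LOC}[\pi]$, whatever they are called. The deficit to be recovered outside the energy price is therefore at least $Z_\rho[\pi]$.

## IV. Pricing with Bounded Uplift

### A. Revenue and LOC payments under S-LMP

The N-LMP and S-LMP of [1] are

$$\pi^{\rm N}:=\lambda^\star\mathbf 1-H^\top\mu^\star,\qquad \pi^{\rm S}:=\pi^{\rm N}-\sum_kH_k^\top(\mu_k^{\rm DA\star}+\mu_k^{\rm SE\star}).$$

Denote the value of all line ratings at their shadow prices by

$$T:=f^\top\mu^\star+\sum_k\big[(f_k^{\rm DA})^\top\mu_k^{\rm DA\star}+(f_k^{\rm SE})^\top\mu_k^{\rm SE\star}\big]\ \ge0.$$

**Theorem 1.** *For every $\alpha\in[0,1)$,*

$$\max_{y\in\mathcal X}(-y^\top\pi^{\rm S})\le T\le\mathrm{TR}[\pi^{\rm S}],\qquad R^\star+\mathrm{LOC}[\pi^{\rm S}]\le(\kappa-1)T.$$

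*In particular, S-LMP is $(1,0)$-adequate and $\mathrm{LOC}[\pi^{\rm S}]\le(1-1/\kappa)\,\mathrm{MS}[\pi^{\rm S}]$.*

The proof is in Appendix A. The bound $T\le\mathrm{TR}[\pi^{\rm S}]$ is implicit in the proofs of [1], which discard these rent terms, and the FTR bound is Hogan's argument. The new ingredient is (3). It says that the schedule can exceed what is preventively secure by at most the factor $\kappa$, and only the rent on this excess goes to reserves and LOC.

### B. An interpolated price

The rent $T$ can be large even when security is cheap, because an expensive unit needed for one megawatt sets the price for all withheld capacity. The ED price has small LOC but may leave a deficit. We move from it toward S-LMP far enough to guarantee adequacy.

**Definition 2.** For $\rho\in[0,1)$ and $\beta\in[0,1]$, the *interpolated LMP* (I-LMP) is

$$\pi^{\rm I}:=(1-t)\pi^{\rm ED}+t\pi^{\rm S},\qquad t:=\frac{(1-\beta)\Delta}{\Delta+(1-\rho)T},$$

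with $t:=0$ if $\Delta=0$.

**Theorem 2.** *For every $\alpha,\rho\in[0,1)$ and $\beta\in[0,1]$, I-LMP is $(\rho,\beta)$-adequate, and*

$$R^\star+\mathrm{LOC}[\pi^{\rm I}]\le\Lambda_\kappa(\rho,\beta)\,\Delta,\qquad \Lambda_\kappa(\rho,\beta):=1+\frac{(1-\beta)(\kappa-1)}{1-\rho}.$$

See Appendix B for the proof. Note that $\Lambda_\kappa(0,0)=\kappa$. The factor does not depend on the network size, the outage probabilities or the value of lost load. Computing I-LMP takes one additional ED solve, and the SO can keep S-LMP whenever that has the smaller LOC. Unlike S-LMP, however, I-LMP is generally not the marginal cost of demand.

## V. Lower Bounds for Arbitrary Nodal Prices

To bound all prices at once, we compare the schedule with one in which every trade is curtailed by a fraction $s$ and replaced by the same fraction of a funded FTR portfolio.

**Proposition 1.** *Fix a feasible point of (2) and $\rho\in[0,1]$. Suppose that $s\in[0,1)$, $y\in\mathcal X$ and $g'\in\mathcal G$ satisfy $x(g')=(1-s)x+s\rho y$. Then every price $\pi$ satisfies*

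$$(1-s)\,\mathrm{LOC}[\pi]+s\,Z_\rho[\pi]\ \ge\ c^\top(g-g')+sR. \tag{5}$$

*At an optimal solution, the least LOC of a $(\rho,\beta)$-adequate price equals the maximum of $[c^\top(g^\star-g')+s(R^\star-\beta\Delta)]/(1-s)$ over all such triples.*

The proof is in Appendix C. Any savings from curtailment thus reappear as uplift, magnified by $1/(1-s)$. Our main result makes this magnification as large as Theorem 2 permits.

### A. A lower bound over prices and dispatches

**Theorem 3.** *Fix uniform factors $1\le\sigma^{\rm SE}<\sigma^{\rm DA}$, a number $\varepsilon\in(0,1)$, and positive outage probabilities $p_1,\dots,p_5$. There is an instance with three buses, one generator per bus, five lines, all five single-line outages and positive offers, for which the following holds at every $\alpha\in[0,1)$.*

*The optimal value and cost of security satisfy $J^\star\le\kappa+2$ and $\Delta\ge1-1/\kappa$. At every feasible point of (2) with objective at most $J^\star/\varepsilon$, every $\pi\in\mathbb R^3$ and $\rho\in[0,1]$ satisfy*

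$$(1-\rho+\varepsilon)\,\mathrm{LOC}[\pi]+(\kappa-1)\big[Z_\rho[\pi]\big]^+\ \ge\ (1-\varepsilon)(\kappa-\rho)\,\Delta. \tag{6}$$

The construction is in Appendix D. For a $(\rho,\beta)$-adequate price, (6) gives

$$\frac{\mathrm{LOC}[\pi]}{\Delta}\ \ge\ \frac{(1-\varepsilon)(\kappa-\rho)-\beta(\kappa-1)}{1-\rho+\varepsilon}.$$

If $\rho<1$, the right side tends to $\Lambda_\kappa(\rho,\beta)$ as $\varepsilon\downarrow0$. **Hence $\Lambda_\kappa(\rho,\beta)$ is the exact worst-case factor.** Choosing the dispatch jointly with the price does not improve it, as long as the objective stays within a fixed multiple of $J^\star$. By convexity, randomizing the price does not improve it in expectation either.

If $\rho=1$ and $\beta<1$, the right side diverges. Since $\Delta/J^\star$ stays bounded away from zero, the LOC is then unbounded even relative to the total cost $J^\star$. This applies to S-LMP by Theorem 1, and to every other rule that funds all preventively secure FTRs.

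### B. Lower bounds on a given network

The network in Theorem 3 is specially designed. If the dispatch is required to be optimal, much less structure is needed. For buses $a\ne b$, let $U_{ab}$ and $F_{ab}$ be the largest transfers from $a$ to $b$ whose injections lie in $\mathcal X^{\rm DA}$ and $\mathcal X$, respectively. Set $\kappa_{ab}:=U_{ab}/F_{ab}\in[1,\kappa]$.

**Theorem 4.** *Fix a network, its ratings, its outages and their probabilities, and suppose that $\kappa_{ab}>1$. There is a sequence of instances on this network, with one generator at $a$, two at $b$ and $\Delta>0$, along which the following hold for every $\alpha\in[0,1)$.*

1. *For fixed $\rho<1$ and $\beta$, every $(\rho,\beta)$-adequate price has $\mathrm{LOC}\ge(\Lambda_{\kappa_{ab}}(\rho,\beta)-o(1))\,\Delta$.*
2. *$\mathrm{LOC}[\pi^{\rm S}]/\mathrm{MS}[\pi^{\rm S}]\to1-1/\kappa_{ab}$ and $\mathrm{LOC}[\pi^{\rm S}]/\Delta\to\infty$.*
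3. *Every $(1,0)$-adequate price has $\mathrm{LOC}\ge(1-o(1))\,\mathrm{LOC}[\pi^{\rm S}]$.*

The proof is in Appendix E. With uniform factors, $\kappa_{ab}=\kappa$ whenever the transfer reaches a DA limit no later than a nominal limit. The constants in Theorems 1 and 2 are tight on every such network. An example for any pair of factors is two parallel lines with susceptances $1$ and $\sigma^{\rm DA}$, the second having a large rating.

## VI. Numerical Examples

### A. A two-bus system

Two identical 100 MW lines join buses 1 and 2, with $\sigma^{\rm DA}=1.7$ and $\sigma^{\rm SE}=1.2$. Each fails with probability $0.0014$. We take $\alpha=0.9$ and value lost load at \$9100/MWh. Bus 1 has a 300 MW unit at \$20/MWh. Bus 2 has 168 MW of load, a 45 MW unit at \$21/MWh and a 10 MW unit at \$120/MWh. The first two units offer reserves for free, and the third at \$200/MW.

After an outage, imports and the second unit supply at most 165 MW. The cheapest way to cover the last 3 MW is to run the third unit in advance. Thus $g^\star=(165,0,3)$, $\Delta=300$ and $T=12{,}000$. Table II follows from (4).

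**Table II. Prices (\$/MWh) and settlements (\$/h), with $\beta=0$**

| Scheme | $(\pi_1,\pi_2)$ | MS | LOC | TR |
|---|---|---:|---:|---:|
| N-LMP, reference bus 1 | (20, 20) | 0 | 300 | −300 |
| N-LMP, reference bus 2 | (120, 120) | 0 | 17,955 | −17,955 |
| S-LMP | (20, 120) | 16,500 | 4,455 | 12,045 |
| I-LMP, $\rho=0.9$ | (20, 40) | 3,300 | 1,095 | 2,205 |
| I-LMP, $\rho=0$ | (20, 22.44) | 402 | 357 | 45 |

Apply Proposition 1 with $g'=(123,45,0)$ and $y=(120,-120)$. Every $(\rho,0)$-adequate price has LOC at least 342, 969 and 3,825 for $\rho=0$, $0.9$ and $1$, respectively. A 10% derate of FTRs therefore lets I-LMP pay less than a third of the uplift that any fully funding price must pay.

### B. The IEEE 24-bus network

Take the reactances and ratings of the 24-bus test system [14], with the factors 1.7 and 1.2 used in [1]. Include all single-line outages except that of line 7–8, which islands a bus. We verify that $\kappa_{22,17}=\kappa=17/12$.

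Bus 22 is attached only by the 500 MW lines 17–22 and 21–22, with reactances 0.1053 and 0.0678. A DA limit is therefore reached at a transfer of at most 850 MW. It suffices to show that 850 MW meets all nominal limits.

Let $X$ be the effective reactance between buses 21 and 17 with bus 22 removed. The two remaining lines at bus 17, with reactances 0.0144 and 0.0259, give $X\ge0.0092$. The route through bus 18 gives $X\le0.0274$. The flow on line 21–22 is $850(0.1053)/(0.1731+X)$, which lies between 446 and 491 MW. Line 17–22 carries the remainder, and no other line carries more than line 21–22.

All branches rated below 500 MW lie in a subnetwork between buses 15 and 16, entered through the series branches 15–24 and 24–3 of total reactance 0.1358. They carry at most $491(0.0274)/0.1358<100$ MW, below their smallest rating of 175 MW.

With the loads and offers of Theorem 4, which are not the standard test data, the factor $17/12$ and the share $5/17$ are therefore tight on this network.

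## VII. Conclusion

We found the exact worst-case tradeoff between LOC payments, the SO's deficit and FTR funding in R-SCED. It depends on the system only through the ratio of the two emergency ratings. An interpolation between two marginal prices attains it, and no nodal price improves on it, even with a dispatch costing a fixed multiple of the optimum. S-LMP funds all preventively secure FTRs, and any rule that does so has unbounded worst-case uplift. It remains open to determine the exact factor on a fixed network where every $\kappa_{ab}$ is below $\kappa$, and to account for strategic offers.

## Appendix

### A. Proof of Theorem 1

Dualize the first two rows of constraints in (2) with their optimal multipliers. The Lagrangian is

$$c^\top g+R+\mathrm{CVaR}_\alpha[\mathcal C]-x^\top\pi^{\rm S}-T+\sum_k\big(H_k^\top\mu_k^{\rm SE\star}-\lambda_k^\star\mathbf 1\big)^\top\delta x_k. \tag{7}$$

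By strong duality, its minimum over the remaining constraints is $J^\star$, and every optimal solution attains it. Any $g\in\mathcal G$ with zero reserves and zero recourse satisfies those constraints. Hence $J^\star\le q(\pi^{\rm S})-T$. Since $J^\star\ge c^\top g^\star+R^\star$, equation (4) gives $\mathrm{TR}[\pi^{\rm S}]\ge T$.

For $y\in\mathcal X$, nonnegativity of the multipliers gives

$$-y^\top\pi^{\rm S}=\mu^{\star\top}Hy+\sum_k(\mu_k^{\rm DA\star}+\mu_k^{\rm SE\star})^\top H_ky\le T.$$

By (3), we may take $y=x^\star/\kappa$. Therefore

$$R^\star+\mathrm{LOC}[\pi^{\rm S}]=-x^{\star\top}\pi^{\rm S}-\mathrm{TR}[\pi^{\rm S}]\le\kappa T-T.$$

Finally, at $\pi^{\rm S}$ we have $\mathrm{LOC}\le(\kappa-1)\mathrm{TR}=(\kappa-1)(\mathrm{MS}-\mathrm{LOC})$, which rearranges to the last claim. ∎

### B. Proof of Theorem 2

By (1) and (4), $\mathrm{TR}[\pi^{\rm ED}]=T_0-\Delta$. The inequality in (1) applies to $x^\star$ and to every $y\in\mathcal X$. Hence

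$$R^\star+\mathrm{LOC}[\pi^{\rm ED}]\le\Delta,\qquad Z_\rho[\pi^{\rm ED}]\le\Delta.$$

Theorem 1 gives $R^\star+\mathrm{LOC}[\pi^{\rm S}]\le(\kappa-1)T$ and $Z_\rho[\pi^{\rm S}]\le-(1-\rho)T$. By convexity,

$$Z_\rho[\pi^{\rm I}]\le(1-t)\Delta-t(1-\rho)T=\beta\Delta,$$

$$R^\star+\mathrm{LOC}[\pi^{\rm I}]\le(1-t)\Delta+(\kappa-1)tT.$$

The result follows from $t\ge0$ and $tT\le(1-\beta)\Delta/(1-\rho)$. ∎

### C. Proof of Proposition 1

Using $g'$ in the maximum that defines the LOC, we have

$$
\begin{aligned}
\mathrm{LOC}[\pi]&\ge c^\top(g-g')+s\,(-\pi^\top x+\rho\,\pi^\top y)\\
&\ge c^\top(g-g')+s\,(R+\mathrm{LOC}[\pi]-Z_\rho[\pi]).
\end{aligned}
$$

The second step uses $-\pi^\top x=\mathrm{TR}[\pi]+R+\mathrm{LOC}[\pi]$ and the definition of $Z_\rho$. This proves (5).

For the second claim, let $g^j$ and $y^l$ range over the vertices of $\mathcal G$ and $\mathcal X$. The least LOC of an adequate price is the minimum of $S$ over $(\pi,S)$ subject to

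$$S-\pi^\top(x(g^j)-x^\star)\ge c^\top(g^\star-g^j)\quad\forall j,$$

$$-S+\pi^\top(\rho y^l-x^\star)\ge R^\star-\beta\Delta\quad\forall l.$$

This linear program is feasible by Theorem 1 and bounded below by zero. Its optimal dual variables $a_j,b_l\ge0$ satisfy

$$\sum_ja_j-\sum_lb_l=1,\qquad \sum_ja_j(x(g^j)-x^\star)=\sum_lb_l(\rho y^l-x^\star).$$

Put $A=\sum_ja_j\ge1$, $s=1-1/A$, $g'=\sum_ja_jg^j/A$ and $y=\sum_lb_ly^l/(A-1)$, with $y=0$ if $A=1$. This triple satisfies the hypothesis, and the dual objective equals the stated expression. By (5), no triple gives more. ∎

### D. Proof of Theorem 3

Fix $N>\sigma^{\rm DA}$. Choose $\eta>0$ so small that

$$\kappa\eta<\min\{\varepsilon,\kappa-1\},\qquad 1-\tfrac1\kappa-\eta>(1-\varepsilon)\big(1-\tfrac1\kappa+\eta\big). \tag{8}$$

We will next choose $w>0$ small and then $L$ large. Neither choice depends on $\alpha$ or $\rho$.

*The network.* Lines 1 and 2 join buses 1 and 2, with susceptances $1$ and $N$. Lines 3 and 4 join buses 3 and 2, with susceptances $w^2$ and $Nw^2$. Line 5 joins buses 3 and 1, with susceptance $w^3$. The only load is $D:=\kappa+w$ at bus 2, and $d^{\max}=d$. The generator limits below keep $(x_1,x_3)$ in the box $[0,\kappa]\times[0,w]$, both before and after recourse.

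Let $n_1$ and $n_3w^2$ be the in-service susceptances of corridors 1–2 and 3–2, so that $n_1,n_3\in\{1,N,N+1\}$. Set $Q:=n_1n_3+wn_1+w^3n_3$. With line 5 in service, the DC equations give the flows on line 1 (toward bus 2, when in service) and line 5 (toward bus 1) as

$$P_1=\frac{n_3x_1+w(x_1+x_3)}{Q},\qquad P_5=\frac{w\,(n_1x_3-n_3w^2x_1)}{Q}.$$

With line 5 out, $P_1=x_1/n_1$.

Write $\varphi(x_1,x_3)$ for $P_1$ when line 2 is out, so that $(n_1,n_3)=(1,N+1)$. Write $\psi(x_1,x_3)$ for $P_5$ when line 4 is out, so that $(n_1,n_3)=(N+1,1)$. Define

$$\overline\varphi:=\varphi(\kappa,w)=\kappa(1+O(w)),\qquad \overline\psi:=\psi(\kappa,w)=w^2(1+O(w)).$$

Give lines 1 and 5 the nominal ratings $\overline\varphi/\sigma^{\rm DA}$ and $\overline\psi/\sigma^{\rm DA}$. Give the other lines the rating $2D$, which no flow reaches because the total injection is at most $D$.

Uniformly on the box,

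$$\frac{P_1}{\overline\varphi}=\frac{x_1}{\kappa n_1}+O(w),\qquad \frac{P_5}{\overline\psi}=\frac{x_3}{wn_3}+O(w). \tag{9}$$

Since $1/N<1/\sigma^{\rm DA}$, for small $w$ only the flows $\varphi$ and $\psi$ can exceed a nominal rating, and only in the positive direction. The line constraints of (2) thus reduce to the following:

- $\varphi\le\overline\varphi$ and $\psi\le\overline\psi$ at the nominal dispatch;
- $\varphi\le\overline\varphi/\kappa$ after recourse in outage 2;
- $\psi\le\overline\psi/\kappa$ after recourse in outage 4.

*The generators.* Define $h$ by $\varphi(\kappa-h,w)=\overline\varphi/\kappa$. Then $h\to\kappa-1$ as $w\to0$, so $w\le h\le\kappa$ for small $w$. Set

$$\mathcal G=[0,\kappa]\times[0,h]\times[\underline g_3,w],\qquad \underline g_3:=(\tfrac1\kappa-\eta)w,\qquad c=(1,\,1,\,1+\tfrac1w).$$

Every balanced dispatch costs $D+g_3/w$. All reserves are offered at $w$, except upward reserve at bus 3, which is offered at $L$. The value of lost load is also $L$.

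*A feasible point.* Take $g^\circ=(\kappa,0,w)$. In outage 2, redispatch to $(\kappa-h,h,w)$. In outage 4, redispatch to $(\kappa,w-\underline g_3,\underline g_3)$, which is feasible for small $w$ by (9). No other outage requires action. This point sheds no load, and its reserves cost at most $3hw$. Hence, for small $w$,

$$J^\star\le D+1+3hw\le\kappa+2.$$

The dispatch used in outage 4 is feasible for ED and has the least possible $g_3$. Thus $J^{\rm ED}=D+1/\kappa-\eta$, and

$$\Delta\le J^\star-J^{\rm ED}\le1-\tfrac1\kappa+\eta+3hw. \tag{10}$$

Let $\tau:=1/\kappa+\eta<1$. As $w\to0$, we have $(1-\tau)D\to\kappa-1-\kappa\eta$. Using (8), we now fix $w\le1$ so small that all the statements above hold and

$$(1-\tau)D<h,\qquad 1-\tau>(1-\varepsilon)\big(1-\tfrac1\kappa+\eta+3hw\big). \tag{11}$$

*Every affordable dispatch is close to $g^\circ$.* Consider a feasible point with objective at most $J^\star/\varepsilon\le(\kappa+2)/\varepsilon$. Let $e$ be its load shed in outage 2, and let $u$ be its generation after recourse in that outage. All terms of the objective are nonnegative, and $\mathrm{CVaR}_\alpha[\mathcal C]\ge p_2Le$. Thus $e$ and $\overline r_3$ are $O(1/L)$, uniformly over such points and over $\alpha$.

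Power balance and $u_2\le h$ give $u_1+u_3\ge D-h-e$. The SE limit on line 1 reads

$$(N+1)u_1+w(u_1+u_3)\le(N+1)(\kappa-h)+w(D-h).$$

Together these imply $u_1\le\kappa-h+e$, and hence $u_3\ge w-2e$. It follows that

$$0\le w-g_3\le2e+\overline r_3.$$

The DA limit $\psi(g_1,g_3)\le\psi(\kappa,w)$ then gives

$$0\le\kappa-g_1\le(N+1)(w-g_3)/w^2.$$

With power balance, these bounds show that $g\to g^\circ$ uniformly as $L\to\infty$.

*The certificate.* Define

$$g':=d+\tau(g-d)=\big(\tau g_1,\ \tau g_2+(1-\tau)D,\ \tau g_3\big).$$

By (10), (11) and $\tau w>\underline g_3$, we can fix $L$ so large that every point under consideration satisfies

$$g'\in\mathcal G,\qquad g_3\ge(1-\eta)w,\qquad c^\top(g-g')=(1-\tau)g_3/w\ge(1-\varepsilon)\Delta.$$

Applied to the optimal solution, the second property gives $\Delta\ge(g_3^\star-\underline g_3)/w\ge1-1/\kappa$.

Take $y=x/\kappa$, which lies in $\mathcal X$ by (3), and set

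$$s=\frac{\kappa-1-\kappa\eta}{\kappa-\rho}\in(0,1).$$

Then $(1-s)x+s\rho y=\tau x=x(g')$. Multiplying (5) by $\kappa-\rho$ and dropping the nonnegative reserve term yields

$$(1-\rho+\kappa\eta)\,\mathrm{LOC}[\pi]+(\kappa-1-\kappa\eta)\,Z_\rho[\pi]\ge(1-\varepsilon)(\kappa-\rho)\Delta.$$

Since $\mathrm{LOC}[\pi]\ge0$ and $\kappa\eta<\min\{\varepsilon,\kappa-1\}$, inequality (6) follows. ∎

### E. Proof of Theorem 4

For small $w>0$, write $F:=F_{ab}$, $U:=U_{ab}-w$ and $h:=U-F>w$. Since $F<U_{ab}$, an SE rating in some outage $k_0$ limits the transfer to $F$.

Place a load of $U+w$ at bus $b$ and none elsewhere. Let $d^{\max}=d$, and value lost load at $2/p_{k_0}$. The generators are as follows.

| Generator | Bus | Range | Energy offer | Reserve offers |
|---|---|---|---|---|
| 1 | $a$ | $[0,2U_{ab}]$ | $0$ | $0$ |
| 2 | $b$ | $[0,h]$ | $w^2$ | $0$ |
| 3 | $b$ | $[0,2w]$ | $1$ | $2$ |

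Every balanced injection is a transfer from $a$ to $b$ equal to the output of generator 1. If $e$ is the load shed in outage $k_0$, feasibility requires

$$g_3+\overline r_3+e\ge U+w-F-h=w.$$

The objective is at least $w^2g_2+g_3+2(\underline r_3+\overline r_3+e)\ge w$. Equality forces $g=(U,0,w)$ and $R=0$. It is attained by redispatching to $(F,h,w)$ in every outage. Generator 1 can serve the whole load in ED, so $J^{\rm ED}=0$ and $\Delta=w$.

Apply Proposition 1 with $g'=(F+w,h,0)$, with $y$ the transfer of size $F$, and with $s=(h-w)/(U-\rho F)\in(0,1)$. The hypothesis holds because $(1-s)U+s\rho F=F+w$. We obtain

$$\big((1-\rho)F+w\big)\mathrm{LOC}[\pi]+(h-w)Z_\rho[\pi]\ge(U-\rho F)(1-wh)\,w. \tag{12}$$

Substitute $Z_\rho[\pi]\le\beta w$, divide by $w$, and let $w\to0$. Since $U/F\to\kappa_{ab}$, this proves part 1.

The optimal point above minimizes (7). Generators 1 and 3 are strictly inside their ranges, both before and after recourse. Their nominal outputs can therefore be varied in either direction with all other variables fixed, so their coefficients in (7) vanish. Thus $\pi_a^{\rm S}=0$ and $\pi_b^{\rm S}=1$ for every choice of optimal multipliers. It follows that

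$$\mathrm{MS}[\pi^{\rm S}]=U,\qquad \mathrm{LOC}[\pi^{\rm S}]=(1-w^2)h,$$

which proves part 2.

Finally, for $\rho=1$ and $Z_1[\pi]\le0$, inequality (12) gives $\mathrm{LOC}[\pi]\ge(1-wh)h$. This proves part 3. ∎
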